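\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{\boldsymbol X}
\newcommand{\Xh}{\bar{\boldsymbol X}^h}
\newcommand{\es}{e_\Phi^{\mathrm s}}
\newcommand{\ew}{e_\Phi^{\mathrm w}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Pathwise Proof of the Transfer from\\
Exit-Time Error to Failure-Indicator Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simulated trajectory is declared unsafe when it leaves a prescribed
set before a fixed horizon. Modali and Tanaka bounded the probability
that this verdict is wrong. Their theorem assumes strong rates for the
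exit time and the state, together with a terminal tube estimate, which
limits how often the exact path is near the boundary just before the
horizon. This paper proves their theorem, at full strength, from one
pathwise inequality. If the verdicts differ, then at the earlier of the
two exit times, the time remaining plus the distance to the boundary is
at most the numerical error. This replaces the case analysis and the
union bound of the original proof. Their reduction theorem for stopped
costs, with a constant exit penalty and bounded, suitably regular cost
data, also receives a short pathwise proof. Finally, for an open safe
set, the tube estimate is shown to be necessary for a transfer bound
that covers all discrete approximations, adapted or not.
\end{abstract}

\section{INTRODUCTION}

A sampled estimate of risk is only useful if the samples are classified
correctly. In sampling-based stochastic control, a rollout fails when
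it leaves a safe set $D$ before a horizon $T$. The failure indicator is
discontinuous in the path, so an accurate exit time does not by itself
give an accurate verdict.

Strong approximation of the exit time is well developed. Bouchard,
Geiss and Gobet~\cite{bgg} proved order $1/2$ for the Euler scheme under
a non-characteristic boundary condition. Hoel and Ragunathan~\cite{hr}
reached orders arbitrarily close to $1$ and $3/2$ for smooth, uniformly
elliptic problems by refining the mesh near the boundary. Modali and
Tanaka~\cite[Theorem~1]{mt} then passed from exit times to indicators.
Given an exit-time rate $\alpha$, a state rate $\gamma\ge\alpha$ and a
terminal tube exponent $\beta$, they obtain the indicator rate
$\alpha\beta/(1+\beta)$. This is their main theorem, and the indicator,
cost and closed-loop rates in their paper all depend on it.

Their proof, the only one known to me, fixes a threshold $\delta$ at the
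outset. It separates false alarms from missed exits, divides each
according to whether the exit precedes $T-\delta$, and divides one of
the four cases again by the size of the state error. A union bound over
three events and two applications of Markov's inequality follow. The
observation made here is that these divisions are unnecessary. Both
kinds of error are detected at the same instant, the earlier exit time,
by an inequality that does not involve $\delta$.

The tube event and the final choice of $\delta$ are taken
from~\cite{mt}. The general principle, that a wrong decision forces a
margin to be smaller than an error, is classical. It appears in the
analysis of plug-in classifiers by Audibert and
Tsybakov~\cite[Eq.~(1.8)]{at}, and in Avikainen's estimate for
indicators of real random variables~\cite[Theorem~3.4]{av}. Measuring
how far one path is from the boundary when another exits is also a
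familiar device for exit times; see, e.g., \cite{bgg}. No result from
these papers is used in the proofs below.

This paper contributes the following.
\begin{enumerate}
\item The transfer theorem of~\cite{mt} is derived from the single
inequality~\eqref{eq:key}, under the same rate and tube assumptions and
with the same conclusions.
\item The stopped-cost reduction~\cite[Theorem~2]{mt} is proved under
its original hypotheses, without the auxiliary event and the additional
Markov estimate used there.
\item For open $D$, the tube estimate is shown to be equivalent to a
transfer bound that is uniform over all discrete approximations,
including anticipating ones.
\end{enumerate}

Section~\ref{sec:problem} sets out the model and the assumptions.
Section~\ref{sec:error} proves the two theorems.
Section~\ref{sec:pic} applies them to path-integral weights, and
Section~\ref{sec:converse} proves the converse.

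\subsection{Notation}
The Euclidean norm is $|\cdot|$, the supremum norm is
$\|\cdot\|_\infty$, and $a\wedge b=\min\{a,b\}$. The closure of $D$ is
$\overline D$, and $D_R=\{\mathbf x:\dist(\mathbf x,D)<R\}$. Constants
denoted by $C$ depend on neither $h$ nor $\delta$.

\section{PROBLEM FORMULATION}
\label{sec:problem}

Let $D\subset\mathbb R^d$ be a Borel set with nonempty boundary, and fix
$T>0$. Let $(\X_t)_{t\ge0}$ be a process with continuous paths on a
complete probability space, with $\X_0\in D$. In~\cite{mt}, $\X$ is a
controlled diffusion under a fixed feedback and $\partial D$ is smooth.
Only continuity of the paths is needed here.

\subsection{Exit time and failure indicator}
With $\inf\emptyset=+\infty$, put
\[
\tau:=\inf\{t\ge0:\X_t\notin D\}\wedge T,
\qquad \Phi_T:=\one\{\tau<T\}.
\]
By continuity, $\X_t\in\overline D$ for $0\le t\le\tau$, and
$\X_\tau\in\partial D$ when $\tau<T$.

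\subsection{Numerical approximation}
A \emph{discrete approximation} consists of a random finite mesh
$\mathcal T_h\subset[0,T]$ containing $0$ and $T$, and random states
$\Xh_t$ for $t\in\mathcal T_h$. Its exit time and indicator are
\begin{align*}
\nu_h&:=\inf\{t\in\mathcal T_h:\Xh_t\notin D\}\wedge T,\\
\Phi_{T,h}&:=\one\{\nu_h<T\}.
\end{align*}
Its state error and total error are
\[
\varepsilon_h:=\max_{t\in\mathcal T_h}|\X_t-\Xh_t|,
\qquad Z_h:=|\tau-\nu_h|+\varepsilon_h .
\]

\subsection{Assumptions}
The numbering follows~\cite{mt}. The exponents $\alpha,\beta,\gamma$
are positive, and $h_0\in(0,1]$ is fixed.

\smallskip\noindent\textbf{A1} (Exit-time rate).
$\E|\tau-\nu_h|\le C_\tau h^\alpha$ for $0<h\le h_0$.

\smallskip\noindent\textbf{A2} (State rate).
$\E\,\varepsilon_h\le C_Xh^\gamma$ for $0<h\le h_0$.

\smallskip\noindent\textbf{A3} (Cost data).
The exit penalty $\psi_1$ is a constant. The survival penalty
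$\psi_2$ is bounded on $\mathbb R^d$ and $L$-Lipschitz on $D_R$ for some
$R>0$. The running cost $\ell$ is bounded and measurable on
$\mathbb R^d\times[0,T]$.

\smallskip\noindent\textbf{A4} (Terminal tube estimate).
There are $C_T,\delta_0>0$ such that
$\Prob(A_\delta)\le C_T\delta^\beta$ for $0<\delta\le\delta_0$, where
\[
A_\delta:=\Big\{\inf_{t\ge0,\ T-\delta\le t\le\tau}
\dist(\X_t,\partial D)\le\delta\Big\}.
\]
Assumption A3 is weaker than its counterpart in~\cite{mt} and plays no
role in Theorem~\ref{thm:transfer}. The feedback law and the Lagrange
multiplier of~\cite{mt} are fixed and absorbed into the cost data.

\section{DISCRETIZATION ERROR OF EXIT FUNCTIONALS}
\label{sec:error}

\subsection{Strong and weak indicator errors}
The two errors of interest are
\[
\es(h):=\E|\Phi_T-\Phi_{T,h}|,
\qquad \ew(h):=|\E\Phi_T-\E\Phi_{T,h}|.
\]
Since $\ew(h)\le\es(h)\le1$, it is enough to bound $\es(h)$.

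\subsection{From the exit time to the indicator}
A path stops either on the side of the cylinder $D\times[0,T]$ or on
its top. Two nearby paths can make different choices only near the rim
$\partial D\times\{T\}$, and A4 says that the rim is rarely approached.

\begin{theorem}[Transfer theorem of {\cite{mt}}]
\label{thm:transfer}
Under A1, A2 and A4, for all $h>0$ and $0<\delta\le\delta_0$,
\begin{equation}
\label{eq:three}
\es(h)\le C\Big(\delta^\beta+\frac{h^\alpha}{\delta}
+\frac{h^\gamma}{\delta}\Big).
\end{equation}
Moreover, with $\kappa:=(\alpha\wedge\gamma)\beta/(1+\beta)$,
\begin{equation}
\label{eq:rate}
\ew(h)\le\es(h)\le Ch^\kappa .
\end{equation}
In particular, the rate is $\alpha\beta/(1+\beta)$ when
$\gamma\ge\alpha$.
\end{theorem}

\begin{proof}
Suppose $\Phi_T\ne\Phi_{T,h}$, and let $\sigma=\tau\wedge\nu_h$. Then
$\sigma<T$ and the other exit time equals $T$, so
$T-\sigma=|\tau-\nu_h|$. The path that stops at $\sigma$ does so on
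$\partial D$ or outside $D$, at a point within $\varepsilon_h$ of
$\X_\sigma\in\overline D$. The segment from $\X_\sigma$ to that point
meets $\partial D$. Hence
\begin{equation}
\label{eq:key}
(T-\sigma)+\dist(\X_\sigma,\partial D)\le Z_h .
\end{equation}
If $Z_h\le\delta$, the time $t=\sigma$ shows that $A_\delta$ occurs.
Thus, on every path,
\begin{equation}
\label{eq:pathwise}
|\Phi_T-\Phi_{T,h}|\le\one_{A_\delta}+Z_h/\delta .
\end{equation}
For small $h$, taking expectations gives~\eqref{eq:three}, and
$\delta=h^{(\alpha\wedge\gamma)/(1+\beta)}$ gives~\eqref{eq:rate}. For
$h$ bounded away from zero, both follow from $\es(h)\le1$ by enlarging
$C$.
\end{proof}

\begin{remark}
The constants are explicit. For $h\le h_0$, the expectation
of~\eqref{eq:pathwise} is at most
$C_T\delta^\beta+(C_\tau h^\alpha+C_Xh^\gamma)/\delta$. If also
$h^{\alpha\wedge\gamma}\le\delta_0^{1+\beta}$, the chosen $\delta$ is
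admissible and \eqref{eq:rate} holds with $C=C_T+C_\tau+C_X$.
\end{remark}

\subsection{From the indicator to the stopped cost}
Let $Y_t:=\int_0^t\ell(\X_s,s)\,ds$, let $\bar Y^h_t$ approximate it on
$\mathcal T_h$, and put
$\varepsilon_h^Y:=\max_{t\in\mathcal T_h}|Y_t-\bar Y^h_t|$. Clipping
$\bar Y^h$ at $\pm\|\ell\|_\infty T$, as in~\cite{mt}, cannot increase
$\varepsilon_h^Y$. The exact and numerical costs are
\begin{align*}
\mathcal L&:=\psi_1\Phi_T+\psi_2(\X_T)(1-\Phi_T)+Y_\tau-c,\\
\mathcal L_h&:=\psi_1\Phi_{T,h}+\psi_2(\Xh_T)(1-\Phi_{T,h})
+\bar Y^h_{\nu_h}-c,
\end{align*}
where the constant $c$ is the multiplier times the constraint level.

\begin{theorem}[Reduction theorem of {\cite{mt}}]
\label{thm:cost}
Assume A1--A3, and suppose that $\E\,\varepsilon_h^Y\le C_Yh^\gamma$
for $h\le h_0$. Then, for $h\le h_0$,
\[
\E|\mathcal L-\mathcal L_h|
\le C_{\mathrm{sw}}\,\es(h)+Ch^{\alpha\wedge\gamma},
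\]
where $C_{\mathrm{sw}}:=|\psi_1|+\|\psi_2\|_\infty$.
\end{theorem}

\begin{proof}
Put $K=\max\{L,2\|\psi_2\|_\infty/R\}$. For $\mathbf x\in\overline D$
and every $\mathbf y\in\mathbb R^d$,
\[
|\psi_2(\mathbf x)-\psi_2(\mathbf y)|\le K|\mathbf x-\mathbf y|,
\]
by the Lipschitz bound if $|\mathbf x-\mathbf y|<R$ and by boundedness
otherwise. So the terminal penalties differ by at most $K\varepsilon_h$
when the verdicts agree, and by at most $C_{\mathrm{sw}}$ when they do
not. Since $Y$ is $\|\ell\|_\infty$-Lipschitz and
$\nu_h\in\mathcal T_h$,
\begin{align*}
|\mathcal L-\mathcal L_h|
&\le C_{\mathrm{sw}}|\Phi_T-\Phi_{T,h}|+K\varepsilon_h\\
&\quad+\|\ell\|_\infty|\tau-\nu_h|+\varepsilon_h^Y .
\end{align*}
Take expectations.
\end{proof}

Combining the two theorems gives the cost rate.

\begin{corollary}
\label{cor:cost}
Under A4 and the hypotheses of Theorem~\ref{thm:cost},
$\E|\mathcal L-\mathcal L_h|\le Ch^\kappa$ for $h\le h_0$.
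\end{corollary}

\begin{remark}
For $\gamma\ge\alpha$, this is the exponent
of~\cite[Corollary~1]{mt}. That range includes the pairs
$(\alpha,\gamma)=(1-\xi,1)$ and $(3/2-\xi,3/2)$, with $\xi>0$ small, of
the schemes considered there. For $\gamma<\alpha$, the same corollary
lists the larger exponent $\min\{\alpha\beta/(1+\beta),\gamma\}$. It
does not follow from~\eqref{eq:three} and is not claimed here.
\end{remark}

\section{CONSEQUENCE FOR PATH-INTEGRAL CONTROL}
\label{sec:pic}

For $\lambda>0$, define the weights $w=e^{-\mathcal L/\lambda}$ and
$w_h=e^{-\mathcal L_h/\lambda}$, and the ratios
\[
p^*:=\frac{\E[w\Phi_T]}{\E w},
\qquad p_h^*:=\frac{\E[w_h\Phi_{T,h}]}{\E w_h}.
\]
In the path-integral setting of~\cite[Section~V]{mt}, $\X$ is the
uncontrolled process and $p^*$ is the failure probability of the
optimal policy. The closed-loop rate of~\cite[Corollary~4]{mt} now
follows from one identity.

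\begin{corollary}
Under the hypotheses of Corollary~\ref{cor:cost}, suppose that
$|\mathcal L|,|\mathcal L_h|\le M$ almost surely, with $M$ independent
of $h$. Then $|p^*-p_h^*|\le Ch^\kappa$ for $h\le h_0$.
\end{corollary}

\begin{proof}
Since $\E[w(\Phi_T-p^*)]=0$,
\begin{align*}
(p_h^*-p^*)\,\E w_h
&=\E[w_h(\Phi_{T,h}-\Phi_T)]\\
&\quad+\E[(w_h-w)(\Phi_T-p^*)].
\end{align*}
Here $e^{-M/\lambda}\le w_h\le e^{M/\lambda}$, $|\Phi_T-p^*|\le1$, and
$|w_h-w|\le\lambda^{-1}e^{M/\lambda}|\mathcal L-\mathcal L_h|$.
Therefore
\[
|p^*-p_h^*|\le e^{2M/\lambda}
\big(\es(h)+\lambda^{-1}\E|\mathcal L-\mathcal L_h|\big).
\]
Apply Theorem~\ref{thm:transfer} and Corollary~\ref{cor:cost}.
\end{proof}

\section{NECESSITY OF THE TUBE ESTIMATE}
\label{sec:converse}

Inequality~\eqref{eq:key} can be reversed up to a constant: on
$A_\delta$, an error of order $\delta$ suffices to change the verdict.
This gives a converse in the spirit of
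Avikainen's~\cite[Theorem~3.4(ii)]{av}. It is not needed for the results
above. In this section $h$ is merely a label for the approximation.

\begin{proposition}
Let $D$ be open and $\beta>0$. Then A4 holds with exponent $\beta$ if
and only if there is a constant $K$ such that every discrete
approximation, adapted or not, satisfies
\begin{equation}
\label{eq:uniform}
\Prob(\Phi_T\ne\Phi_{T,h})\le K(\E Z_h)^{\beta/(1+\beta)} .
\end{equation}
\end{proposition}

\begin{proof}
Assume A4 and write $z=\E Z_h$. If $z=0$, the verdicts agree almost
surely. If $0<z\le\delta_0^{1+\beta}$, take expectations
in~\eqref{eq:pathwise} with $\delta=z^{1/(1+\beta)}$. For larger $z$,
bound the probability by $1$. This gives~\eqref{eq:uniform} with
$K=\max\{C_T+1,\delta_0^{-\beta}\}$.

Conversely, assume~\eqref{eq:uniform} and fix $\delta>0$. Define an
approximation as follows, with exact states at all mesh points except
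where indicated.
\begin{itemize}
\item Outside $A_\delta$, use the mesh $\{0,\tau,T\}$. Since
$\partial D\subset D^c$, we have $\nu_h=\tau$ and $Z_h=0$.
\item On $A_\delta\cap\{\tau<T\}$, use the mesh $\{0,T\}$. Then
$\nu_h=T$ and $Z_h=T-\tau\le\delta$.
\item On $A_\delta\cap\{\tau=T\}$, continuity provides a rational
$t\in(0,T)$ and a point $\mathbf y$ in a fixed countable dense subset of
$D^c$ with $T-t<2\delta$ and $|\X_t-\mathbf y|<2\delta$. Take the first
such pair in a fixed enumeration, so that the choice is measurable. Use
the mesh $\{0,t,T\}$ with $\Xh_t=\mathbf y$. Then $\nu_h=t<T$ and
$Z_h<4\delta$.
\end{itemize}
The verdicts differ exactly on $A_\delta$, and
$\E Z_h\le4\delta\,\Prob(A_\delta)$. By~\eqref{eq:uniform},
\[
\Prob(A_\delta)\le K\big(4\delta\,\Prob(A_\delta)\big)^{\beta/(1+\beta)},
\]
that is, $\Prob(A_\delta)\le K^{1+\beta}(4\delta)^\beta$.
\end{proof}

\begin{remark}
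The proposition concerns bounds that use only the mean total error of
an arbitrary approximation. A particular scheme may converge faster, as
the experiments of~\cite{mt} suggest.
\end{remark}

\section{CONCLUSION}

The transfer theorem of Modali and Tanaka follows by looking at the
exact path at the earlier of the two exit times and taking one
expectation. The stopped-cost and closed-loop bounds then need only
boundedness and Lipschitz estimates. For open safe sets, the terminal
tube estimate is exactly the condition under which the transfer holds
uniformly over all discrete approximations. Sharper indicator rates for
specific adaptive schemes are not addressed here.

\end{document}
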